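\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\proof}{\noindent{\bf Proof:} }
\newcommand{\fin}{\null\hfill$\Box$\par\medskip}

\title{An elementary proof, and a correction, of the asymptotics\\ of the Lagrange-Multiplier test for Log-GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained derivation of the null distribution of the Lagrange-Multiplier test of the extended Log-GARCH model proposed by Francq, Wintenberger and Zako\"ian. The proof uses no Hessian, no exponential moment and no previous result on the quasi-maximum likelihood estimator. It also shows that the original statement needs a correction. The $\chi^2$ limit holds once two centring terms are deleted from the variance estimator. If they are kept, the test is conservative, and its exact limit law is obtained. The portmanteau test is covered by the same argument.
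\end{abstract}

\noindent{\bf Keywords:} EGARCH, LM tests, Log-GARCH, Portmanteau tests, Quasi-Maximum Likelihood.

\bigskip

Models for the logarithm of the conditional variance are convenient because their coefficients may have any sign. The best known are the EGARCH of Nelson (1991) and the Log-GARCH of Geweke (1986), Pantula (1986) and Milh{\o}j (1987). Francq, Wintenberger and Zako\"ian (2013) (FWZ13) established the asymptotics of the quasi-maximum likelihood estimator (QMLE) of an asymmetric Log-GARCH; for estimators based on the ARMA representation, see Sucarrat, Gr{\o}nneberg and Escribano (2016). Francq, Wintenberger and Zako\"ian (2016) (FWZ16) introduced a version of the model which is asymmetric and stable by scaling, the AS-Log-GARCH. Their main result, Theorem 3.1, gives the null distribution of a Lagrange-Multiplier (LM) test of this model against additional EGARCH terms.\footnote{Statements and numbers quoted from FWZ13 and FWZ16 are those of the arXiv texts. The journal versions were not consulted.}

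The only proof of that theorem known to us is the original one. It expands the score by the mean value formula, and bounds the expected supremum of its second derivatives on a fixed neighborhood of the true parameter. The volatility is not bounded below, so this requires uniform moments of arbitrary order for ratios of volatilities, which come from a Cram\'er condition. The initial values are treated in a separate step. For the moment bounds, and for the consistency and asymptotic normality of the QMLE, the reader is referred to analogous proofs in FWZ13.

Two observations make all this unnecessary. First, the error in the fitted log-volatility solves an exact linear recursion. Combined with an elementary inequality, the recursion gives the $\sqrt n$ rate of the QMLE directly, with no preliminary proof of consistency. Second, once the rate is known, each fitted quantity is affine in the estimation error, up to remainders whose absolute values have a sum bounded in probability. Such remainders include the effect of the initial values, and they are negligible against any square integrable stationary sequence. The only limit theorems needed are the ergodic theorem and the martingale central limit theorem.

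Theorem 3.1 of FWZ16 makes two claims: a matrix $\wh\cI$ has a positive definite limit, and the statistic normalized by $\wh\cI$ is asymptotically $\chi^2_{2\ell}$. The first is true. {\it The second is false as printed}, because $\wh\cI$ contains centred moments where uncentred ones are needed. We prove the first claim, the $\chi^2_{2\ell}$ limit for the corrected matrix, and the actual limit of the printed statistic. All orders are covered, under weaker moment assumptions than the original ones.

Section~\ref{s1} presents the model and the assumptions. The rate of the QMLE is obtained in Section~\ref{s2} and the main theorem in Section~\ref{s3}. Section~\ref{s4} deals with the portmanteau test, and Section~\ref{s5} concludes.

\section{The AS-Log-GARCH model}\label{s1}

Let $(\eta_t)$ be iid with $E\eta_0^2=1$, and let $\cF_t=\sigma(\eta_u,\,u\le t)$. Writing $h_t=\log\sigma_t^2$, the AS-Log-GARCH$(p,q)$ model is
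\begin{equation}\label{model}
\epsilon_t=e^{h_t/2}\eta_t,\qquad
h_t=\omega+\sum_{i=1}^q a_i'y_{t-i}+\sum_{j=1}^p\beta_jh_{t-j},
\end{equation}
where $a_i=(\omega_{i-},\alpha_{i+},\alpha_{i-})'$ and
$y_t=(1_{\{\epsilon_t<0\}},\,1_{\{\epsilon_t>0\}}\log\epsilon_t^2,\,1_{\{\epsilon_t<0\}}\log\epsilon_t^2)'$.
The parameter $\theta=(\omega,a_1',\dots,a_q',\beta_1,\dots,\beta_p)'$ lies in $\Theta\subset\mathbb R^d$, $d=3q+p+1$, and its true value is $\theta_0$. Thus
$$h_t=\theta_0'X_t,\qquad X_t=(1,y_{t-1}',\dots,y_{t-q}',h_{t-1},\dots,h_{t-p})'.$$
Let $L$ be the lag operator, $\cA_\theta(z)=\sum_{i=1}^qa_iz^i$ and $\cB_\theta(z)=1-\sum_{j=1}^p\beta_jz^j$. At $\theta_0$ these polynomials are denoted by $\cA_0$ and $\cB_0$. Given $\epsilon_1,\dots,\epsilon_n$, the log-volatility is approximated by the recursion
\begin{equation}\label{filter}
\cB_\theta(L)\wt h_t(\theta)=\omega+\cA_\theta(L)'y_t,\qquad t\ge1,
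\end{equation}
in which initial values are used for $y_t$ and $\wt h_t(\theta)$ when $t\le0$.

\subsection{Assumptions}

Call a process {\it regular} if it has the form $f(\eta_t,\eta_{t-1},\dots)$ and is square integrable. It is {\it predictable} if its value at time $t$ is $\cF_{t-1}$-measurable. Regular processes are stationary and ergodic, and causal filters with summable coefficients preserve both regularity and predictability.
\begin{itemize}
\item[{\bf B1:}] $(h_t)$ is regular and predictable, $E(\log\eta_0^2)^2<\infty$ and $\kappa_4:=E\eta_0^4<\infty$.
\item[{\bf B2:}] $\Theta$ is compact, $\theta_0$ is interior to $\Theta$, and $\cB_\theta(z)\neq0$ for $|z|\le1$ and $\theta\in\Theta$.
\item[{\bf B3:}] If $p>0$, then $\cA_0\ne0$, no root is common to $\cB_0$ and the three components of $\cA_0$, and $(a_{0q}',\beta_{0p})\neq0$.
\item[{\bf B4:}] The support of $\eta_0$ has at least three points on each side of zero.
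\item[{\bf B5:}] (a) $\sup_{\Theta}|\wt h_t(\theta)|=O_P(1)$ for $q-p<t\le q$. (b) On some neighborhood of $\theta_0$, for each fixed $t$, the function $\wt h_t$ and its gradient $\nabla\wt h_t$ exist and are uniformly $O_P(1)$.
\end{itemize}
Condition {\bf B5}(b) only asks that the initial values be smooth in $\theta$. It is left implicit in FWZ16, whose statistic involves $\nabla\wt h_t$, and it is automatic for fixed initial values.

Throughout, $C$ is a generic constant, and $K$ is a generic $O_P(1)$ variable which does not depend on $t$. By {\bf B2}, there is $\rho\in(0,1)$ such that $1/\cB_\theta(z)=\sum_{j\ge0}c_j(\theta)z^j$ is bounded on $\Theta\times\{|z|\le1/\rho\}$. Cauchy's inequality then gives $|c_j(\theta)|\le C\rho^j$. Hence, if $\cB_\theta(L)u_t=v_t$ for all $t$ larger than a fixed $k$, we have for these $t$
\begin{equation}\label{solve}
\Big\|u_t-\sum_{j=0}^{t-k-1}c_j(\theta)v_{t-j}\Big\|\le C\rho^t\sum_{k-p<i\le k}\|u_i\|,
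\end{equation}
as is seen by moving the $p$ starting values to the right-hand side of the first $p$ equations.

The hypotheses of Theorem 3.1 in FWZ16, namely their (2.2) and {\bf A1}--{\bf A8}, imply ours. Indeed, {\bf B2} and $\kappa_4<\infty$ are contained in {\bf A1}, {\bf A2} and {\bf A6}, and {\bf B4} is {\bf A8}. Condition {\bf B3} follows from {\bf A4}; for $q=1$, note that $\cA_0$ vanishes only at $0$. Their (2.2) bounds $\wt h_t(\theta)-\cB_\theta^{-1}(L)\{\omega+\cA_\theta(L)'y_t\}$ on $\Theta$ for $q-p<t\le q$. The subtracted term is at most $C\sum_j\rho^j(1+\|y_{t-j}\|)$, so {\bf B5}(a) follows once {\bf B1} is checked.

For {\bf B1}, substitute $\log\epsilon_t^2=h_t+\log\eta_t^2$ in (\ref{model}). The vector $H_t$ of the last $\max(p,q)$ values of $h_t$ then satisfies $H_t=A_tH_{t-1}+b_t$, where the companion matrix $A_t$ and the vector $b_t$ are functions of past innovations. Assumption {\bf A7} states that $|\log\eta_0^2|$ has an exponential moment, so that $b_t\in L^2$, and that $A_t$ is dominated entrywise by a fixed matrix of spectral radius less than one. Iterating, we find that the stationary solution is $H_t=\sum_{k\ge0}A_t\cdots A_{t-k+1}b_{t-k}$, a series which converges in $L^2$ (compare Proposition 2.3 in FWZ13).

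\subsection{Linear independence of the regressors}

Fix $\ell\ge1$, let $x^\pm=\max(\pm x,0)$, and define the regular predictable processes
$$Z_t=(X_t',\eta_{t-1}^+,\eta_{t-1}^-,\dots,\eta_{t-\ell}^+,\eta_{t-\ell}^-)',\qquad
W_t=\begin{pmatrix}g_t\\ \nu_t\end{pmatrix}=\cB_0^{-1}(L)Z_t,$$
where $g_t=\cB_0^{-1}(L)X_t$. The root counting in the next proof is borrowed from FWZ16. A division of polynomials replaces their induction over the lags.

\begin{lem}\label{indep}
Under {\bf B1}--{\bf B4}, if $u'Z_t=0$ a.s.\ then $u=0$. Consequently $EW_tW_t'$ is positive definite.
\end{lem}
\proof Let $\xi_t=(y_t',\eta_t^+,\eta_t^-)'$, and suppose that $c'\xi_t$ is a.s.\ equal to an $\cF_{t-1}$-measurable variable, for some $c\in\mathbb R^5$. Fixing the past, which is independent of $\eta_t$, we find real numbers $h$ and $r$ such that
$$c_2(h+\log x^2)+c_4x=r\quad(x>0),\qquad c_1+c_3(h+\log x^2)-c_5x=r\quad(x<0)$$
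for almost every value $x$ of $\eta_t$, hence by continuity at every nonzero point of its support. By Rolle's theorem, a nontrivial linear combination of $\log x^2$ and $x$ takes each value at most twice on each half-line. Thus {\bf B4} gives $c_2=\dots=c_5=0$, and then $c_1=r=0$. By considering the coefficient of lowest degree, we deduce that a vector polynomial $P$ is zero whenever $P(L)'\xi_t$ is a.s.\ constant.

The relation $u'Z_t=0$ holds for all $t$ by stationarity, and reads
$$u_1+P_1(L)'y_t+b(L)h_t+P_2(L)'(\eta_t^+,\eta_t^-)'=0,$$
with $\deg P_1\le q$, $\deg b\le p$ and $b(0)=0$. Apply $\cB_0(L)$ and use $\cB_0(L)h_t=\omega_0+\cA_0(L)'y_t$. The first paragraph gives $P_2=0$ and $\cB_0P_1+b\cA_0=0$. If $b\neq0$, then $p>0$ and $\cB_0$ divides $b$ by {\bf B3}. So $b=k\cB_0$ and $P_1=-k\cA_0$ for a polynomial $k$, with $\deg k\ge1$ because $k(0)=0$. Comparing degrees, we get $\beta_{0p}=0$ and $a_{0q}=0$, contrary to {\bf B3}. Hence $b=0$, $P_1=0$ and $u_1=0$.

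Finally, $u'W_t=0$ implies $u'Z_t=\cB_0(L)u'W_t=0$. \fin

\section{Rate of the QML estimator}\label{s2}

For a fixed integer $r_0\ge0$, the QMLE $\wh\theta_n$ is any measurable minimizer over $\Theta$ of
$$\sum_{t=r_0+1}^n\wt l_t(\theta),\qquad \wt l_t(\theta)=\epsilon_t^2e^{-\wt h_t(\theta)}+\wt h_t(\theta).$$
Let $\Delta_t(\theta)=\wt h_t(\theta)-h_t$. Subtracting $\cB_\theta(L)h_t$ from both sides of (\ref{filter}) gives the exact recursion
\begin{equation}\label{key}
\cB_\theta(L)\Delta_t(\theta)=X_t'(\theta-\theta_0),\qquad t>q,\quad\theta\in\Theta.
\end{equation}
Error equations of this kind are familiar in the recursive estimation of ARMAX models (see Ljung (1977)). We use (\ref{key}) to compare a quadratic minorant of the criterion with its linear part, which is the classical route to rates of M-estimators (see van der Vaart (1998), Section 5.8). Here the minorant is valid on the whole of $\Theta$. From now on,
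$$\delta=\wh\theta_n-\theta_0,\qquad \Delta_t=\Delta_t(\wh\theta_n),\qquad \wh\cB=\cB_{\wh\theta_n},\qquad s_t=1-\eta_t^2.$$

\begin{prop}[{\bf $\sqrt n$-consistency of the QMLE}]\label{rate}
Under {\bf B1}--{\bf B5}, $\sqrt n\,\delta=O_P(1)$.
\end{prop}
\proof Let $\varphi(x)=e^{-x}-1+x$. Since $\varphi(x)\ge x^2/2-x^3/6$ and $\varphi$ increases on $[1,\infty)$, we have $\varphi(x)\ge\min(x^2,1)/3$. Moreover,
$$\wt l_t(\theta)-h_t-\eta_t^2=\eta_t^2\varphi\{\Delta_t(\theta)\}+s_t\Delta_t(\theta).$$
At $\theta_0$ the sum of these terms is $O_P(1)$, because $|\Delta_t(\theta_0)|\le K\rho^t$ by (\ref{key}), (\ref{solve}) and {\bf B5}. At $\wh\theta_n$ the sum is no larger, and the terms with $t\le q$ are bounded below since $\wt l_t\ge1+\log\epsilon_t^2$. Writing $\sum^*$ for a sum over $t_0<t\le n$, where $t_0=\max(q,r_0)$, we obtain
\begin{equation}\label{basic}
\sum\nolimits^*\eta_t^2\varphi(\Delta_t)\le\Big|\sum\nolimits^*s_t\Delta_t\Big|+K.
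\end{equation}
By (\ref{key}) and (\ref{solve}), the right-hand side is at most
$$C\|\delta\|\sum_{j\ge0}\rho^j\Big\|\sum\nolimits^*1_{\{t>q+j\}}s_tX_{t-j}\Big\|+K\le K(\sqrt n\|\delta\|+1),$$
because each inner sum has orthogonal terms, and thus an $L^2$ norm at most $C\sqrt n$.

For the left-hand side, (\ref{key}) gives $|X_t'\delta|\le C\max_{0\le j\le p}|\Delta_{t-j}|$. As $\delta$ is bounded,
$$\frac{(X_t'\delta)^2}{1+\|X_t\|^2}\le\min\{(X_t'\delta)^2,\|\delta\|^2\}\le C\sum_{j=0}^p\varphi(\Delta_{t-j}).$$
Multiply by $w_t=\min_{0\le j\le p}\eta_{t-j}^2$ and sum over $t_0+p<t\le n$. This yields
$$n\,\delta'\Gamma_n\delta\le C\sum\nolimits^*\eta_t^2\varphi(\Delta_t),\qquad
\Gamma_n=\frac1n\sum_{t=t_0+p+1}^n\frac{w_tX_tX_t'}{1+\|X_t\|^2}.$$
By the ergodic theorem $\Gamma_n$ converges a.s. Its limit is positive definite by Lemma~\ref{indep}, since $w_t>0$ a.s. Therefore (\ref{basic}) gives $n\|\delta\|^2\le K(\sqrt n\|\delta\|+1)$ with probability tending to one, and the result follows. \fin

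\section{LM test of the AS-Log-GARCH}\label{s3}

The null hypothesis is Model (\ref{model}). Under the alternative, the terms $\sum_{k=1}^\ell(\gamma_{k+}\eta_{t-k}^++\gamma_{k-}\eta_{t-k}^-)$ are added to the equation for $h_t$. Let $\wh\eta_t=\epsilon_te^{-\wt h_t(\wh\theta_n)/2}$ for $t\ge1$ and $\wh\eta_t=0$ for $t\le0$, and put
$$\wh s_t=1-\wh\eta_t^2,\qquad \wh g_t=\nabla\wt h_t(\wh\theta_n),\qquad
\wh\nu_t=\wh\cB^{-1}(L)(\wh\eta_{t-1}^+,\wh\eta_{t-1}^-,\dots,\wh\eta_{t-\ell}^-)',\qquad \wh W_t=(\wh g_t',\wh\nu_t')'.$$
The score with respect to the $\gamma$'s, and the sample moments used to normalize it, are
$$S_n=\frac1{\sqrt n}\sum_{t=1}^n\wh s_t\wh\nu_t,\qquad
\wh\kappa_4-1=\frac1n\sum_{t=1}^n\wh s_t^{\,2},\qquad
\begin{pmatrix}\wh J&\wh\Omega'\\ \wh\Omega&\wh M\end{pmatrix}=\frac1n\sum_{t=1}^n\wh W_t\wh W_t'.$$
With $\bar g$ and $\bar\nu$ the sample means of $\wh g_t$ and $\wh\nu_t$, the matrix of FWZ16 is
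\begin{gather*}
\wh\cI=\wh\cJ_{11}+\wh\Omega\wh J^{-1}\wh\Omega'+\wh\cJ_{12}\wh\Omega'+\wh\Omega\wh\cJ_{12}',\\
\wh\cJ_{11}=\wh M-\bar\nu\bar\nu',\qquad \wh\cJ_{12}=-(\wh\Omega-\bar\nu\bar g')\wh J^{-1}.
\end{gather*}
When the centring terms $\bar\nu\bar\nu'$ and $\bar\nu\bar g'$ are deleted, the same formula gives
$$\wh\Sigma=\wh M-\wh\Omega\wh J^{-1}\wh\Omega'.$$
This is the usual normalization of a score test with nuisance parameters, and the projection behind it is standard. See Wooldridge (1990) and, for GARCH models, Lundbergh and Ter\"asvirta (2002) and Halunga and Orme (2009). Let $J$, $\Omega$ and $M$ be the corresponding blocks of $EW_tW_t'$, and let $\Sigma=M-\Omega J^{-1}\Omega'$ and $\mu=E\nu_t$.

\begin{theo}[{\bf Null distribution of the LM statistic}]\label{main}
Assume {\bf B1}--{\bf B5}.

(a) The matrices $\wh\Sigma$ and $\wh\cI$ converge in probability to the positive definite matrices $\Sigma$ and $\cI=\Sigma+\mu\mu'$.

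(b) We have
$$(\wh\kappa_4-1)^{-1}S_n'\wh\Sigma^{-1}S_n\dto\chi^2_{2\ell}.$$

(c) With $N_1,\dots,N_{2\ell}$ independent standard Gaussian variables, we have
$$(\wh\kappa_4-1)^{-1}S_n'\wh\cI^{-1}S_n\dto\lambda N_1^2+N_2^2+\dots+N_{2\ell}^2,\qquad
\lambda=\frac1{1+\mu'\Sigma^{-1}\mu}<1.$$
\end{theo}

\proof By Proposition~\ref{rate}, we may work on the event where $\wh\theta_n$ is interior to $\Theta$ and lies in the neighborhood of {\bf B5}. For arrays which may depend on $n$, write
$$u_t\approx v_t\qquad\mbox{when}\qquad\sum_{t=1}^n\|u_t-v_t\|=O_P(1).$$
Changing finitely many terms by $O_P(1)$ does not affect this relation. We shall establish three facts.
\begin{itemize}
\item[{\it i)}] $\wt h_t(\wh\theta_n)\approx h_t+g_t'\delta$, \quad $\wh\eta_t^\pm\approx\eta_t^\pm-\frac12\eta_t^\pm g_t'\delta$ \quad and \quad $\wh s_t\approx s_t+\eta_t^2g_t'\delta$.
\item[{\it ii)}] $\wh W_t\approx W_t+\dot W_t\delta$ for some regular predictable matrix process $\dot W_t$.
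\item[{\it iii)}] If two scalar arrays satisfy $\wh u_t\approx u_t+\dot u_t'\delta$ and $\wh v_t\approx v_t+\dot v_t'\delta$, with $u_t,\dot u_t,v_t,\dot v_t$ regular, then
$$\sum_{t=1}^n\wh u_t\wh v_t=\sum_{t=1}^nu_tv_t+nE(u_0\dot v_0+v_0\dot u_0)'\delta+o_P(\sqrt n).$$
\end{itemize}
We use the standard fact that any regular process satisfies
\begin{equation}\label{max}
\max_{1\le t\le n}\|u_t\|=o_P(\sqrt n).
\end{equation}
Indeed, the maximum exceeds $\varepsilon\sqrt n$ with probability at most $\varepsilon^{-2}E\|u_0\|^21_{\{\|u_0\|>\varepsilon\sqrt n\}}\to0$.

To prove {\it i)}, let $\cD=\cB_0(L)-\wh\cB(L)=\sum_{j=1}^p(\wh\beta_j-\beta_{0j})L^j$, whose coefficients are components of $\delta$. Since $\cB_0(L)g_t=X_t$, Equation (\ref{key}) gives $\wh\cB(L)(\Delta_t-g_t'\delta)=\cD g_t'\delta$ for $t>q$. The process $U_t=\sum_{j\ge0}\rho^j\|g_{t-j}\|$ is regular and predictable. By (\ref{solve}) and Proposition~\ref{rate} (and by {\bf B5} for $t\le q$),
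$$|\Delta_t-g_t'\delta|\le K(U_t/n+\rho^t),\qquad\mbox{and hence}\qquad|\Delta_t|\le K(U_t/\sqrt n+\rho^t).$$
The first bound gives the first relation in {\it i)}. The second bound and (\ref{max}) give $\max_{1\le t\le n}|\Delta_t|\le K$. Since $|e^{-x}-1+x|\le x^2e^{|x|}$, it follows that for $a\in\{1/2,1\}$
$$|\eta_t|^{2a}\,\big|e^{-a\Delta_t}-1+ag_t'\delta\big|\le K\,|\eta_t|^{2a}\Big(\frac{1+U_t^2}n+\rho^t\Big).$$
Apart from the factor $K$, the sum of the right-hand side over $1\le t\le n$ has bounded expectation, because $\eta_t$ is independent of $U_t$. As $\wh\eta_t=\eta_te^{-\Delta_t/2}$, the other two relations follow. By independence again, $\eta_t^\pm g_t$ and $\eta_t^2g_t$ are regular.

To prove {\it ii)}, differentiate (\ref{filter}) and recall the definition of $\wh\nu_t$. We get $\wh\cB(L)\wh W_t=\wh Z_t$ for $t\ge1$, where $\wh Z_t$ is obtained from $Z_t$ by substituting $\wt h_{t-j}(\wh\theta_n)$, $\wh\eta_{t-k}^\pm$ and the initial values. By {\it i)}, $\wh Z_t\approx Z_t+\dot Z_t\delta$, where $\dot Z_t$ is regular and predictable. Define
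$$\dot W_t=\cB_0^{-1}(L)\big\{\dot Z_t+(0,\dots,0,W_{t-1},\dots,W_{t-p})\big\},$$
with $3q+1$ zero columns, so that $\cB_0(L)\dot W_t\delta=\dot Z_t\delta+\cD W_t$. Then
$$\wh\cB(L)(\wh W_t-W_t-\dot W_t\delta)=(\wh Z_t-Z_t-\dot Z_t\delta)+\cD\dot W_t\delta\approx0,$$
because $\|\cD\dot W_t\delta\|\le Kn^{-1}\sum_{j=1}^p\|\dot W_{t-j}\|$. Applying (\ref{solve}) with $k=0$ and summing over $t$ gives {\it ii)}.

To prove {\it iii)}, note that by (\ref{max}) the arrays $u_t+\dot u_t'\delta$ and $v_t+\dot v_t'\delta$, and therefore $\wh u_t$ and $\wh v_t$, are $o_P(\sqrt n)$ uniformly in $t\le n$. Replacing one factor at a time, we get
$$\sum_{t=1}^n\wh u_t\wh v_t=\sum_{t=1}^n(u_t+\dot u_t'\delta)(v_t+\dot v_t'\delta)+o_P(\sqrt n).$$
It remains to expand the product and apply the ergodic theorem, the term quadratic in $\delta$ being $O_P(1)$.

We can now conclude. By {\it i)}--{\it iii)}, the quantities $\wh J,\wh\Omega,\wh M,\bar g,\bar\nu,\wh\kappa_4$ converge in probability to $J,\Omega,M,Eg_t,\mu,\kappa_4$. We have $\kappa_4>1$ by {\bf B4}. By Lemma~\ref{indep}, $J$ and its Schur complement $\Sigma$ are positive definite, and thus $\wh\Sigma\to\Sigma$. Predictability gives $Es_t\dot W_t=0$ and $E\eta_t^2W_tg_t'=EW_tg_t'$, so that {\it iii)} also yields
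\begin{equation}\label{score}
\frac1{\sqrt n}\sum_{t=1}^n\wh s_t\begin{pmatrix}\wh g_t\\ \wh\nu_t\end{pmatrix}
=\frac1{\sqrt n}\sum_{t=1}^ns_t\begin{pmatrix}g_t\\ \nu_t\end{pmatrix}
+\begin{pmatrix}J\\ \Omega\end{pmatrix}\sqrt n\,\delta+o_P(1).
\end{equation}
The upper block on the left is $o_P(1)$, by the first-order condition $\sum_{t>r_0}\wh s_t\wh g_t=0$. Eliminating $\delta$, we obtain
\begin{equation}\label{clt}
S_n=\frac1{\sqrt n}\sum_{t=1}^ns_t(\nu_t-\Omega J^{-1}g_t)+o_P(1)\dto\mathcal N\{0,(\kappa_4-1)\Sigma\}.
\end{equation}
Here we used the theorem of Billingsley (1961): for stationary, ergodic and square integrable martingale differences $\zeta_t$, one has $n^{-1/2}\sum_{t=1}^n\zeta_t\dto\mathcal N(0,E\zeta_0\zeta_0')$. This proves (b).

We turn to $\wh\cI$. The first component of $g_t$ is the constant $1/\cB_0(1)$, so $g_t'\iota=1$ for $\iota=(\cB_0(1),0,\dots,0)'$. Hence $J\iota=Eg_t$ and $\Omega\iota=\mu$, which shows that $\wh\cJ_{12}\wh\Omega'\to\mu\mu'-\Omega J^{-1}\Omega'$. Therefore
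$$\wh\cI\to M-\mu\mu'+\Omega J^{-1}\Omega'+2(\mu\mu'-\Omega J^{-1}\Omega')=\Sigma+\mu\mu'$$
in probability, which completes (a). By (\ref{clt}), the statistic in (c) converges in law to $N'(I+vv')^{-1}N$, where $N\sim\mathcal N(0,I_{2\ell})$ and $v=\Sigma^{-1/2}\mu$. The eigenvalues of $(I+vv')^{-1}$ are $\lambda,1,\dots,1$. Finally $\lambda<1$, because the components $E\eta_0^\pm/\cB_0(1)$ of $\mu$ are nonzero. \fin

The upper block of (\ref{score}) also gives $\sqrt n(\wh\theta_n-\theta_0)\dto\mathcal N\{0,(\kappa_4-1)J^{-1}\}$. The Cram\'er condition of FWZ13 and FWZ16 is thus not needed for the asymptotic normality of the QMLE either.

The discrepancy with FWZ16 comes from step {\it ii)} of their proof, where the variance of $s_t\nu_t$ is taken to be $(\kappa_4-1)\mathrm{Var}(\nu_t)$ instead of $(\kappa_4-1)E\nu_t\nu_t'$, and similarly for its covariance with $s_tg_t$. By (c), the printed test is asymptotically conservative, so its rejections remain valid. It may, however, lose almost one degree of freedom. Take $p=q=\ell=1$, Gaussian innovations and $u=(1,1)'$. Since $g_t$ has a constant component, $u'\Sigma u\le\mathrm{Var}(u'\nu_t)$, and the Cauchy-Schwarz inequality gives
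$$\mu'\Sigma^{-1}\mu\ge\frac{(u'\mu)^2}{\mathrm{Var}(u'\nu_t)}=\frac2{\pi-2}\cdot\frac{1+\beta_{01}}{1-\beta_{01}}.$$
For $\beta_{01}=0.95$, the value used in the simulations of FWZ16, we get $\lambda<0.015$. A nominal level of 10\% then corresponds to an asymptotic level of about 3.2\%. The rejection frequencies they report in this case, 7.6\% for $n=1000$ and 4.9\% for $n=4000$, move in that direction.

\section{Portmanteau test}\label{s4}

The same argument proves Theorem 5.1 of FWZ16, which adapts the test of Li and Mak (1994) and needs no correction. Fix $m\ge1$. Let $\wh r$ be the vector with components $n^{-1}\sum_{t=k+1}^n\wh s_t\wh s_{t-k}$, and $\wh K_m$ the matrix with rows $-n^{-1}\sum_{t=k+1}^n\wh s_{t-k}\wh g_t'$, for $k=1,\dots,m$. The support conditions in their {\bf A3} and {\bf A10} amount to the following.
\begin{itemize}
\item[{\bf B6:}] The support of $\eta_0$ has at least two points on each side of zero, and at least three on one side.
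\end{itemize}

\begin{theo}[{\bf Null distribution of the portmanteau statistic}]
Under {\bf B1}--{\bf B3}, {\bf B5} and {\bf B6}, the matrix $\wh D=(\wh\kappa_4-1)^2I_m-(\wh\kappa_4-1)\wh K_m\wh J^{-1}\wh K_m'$ has a positive definite limit in probability, and $n\,\wh r\,'\wh D^{-1}\wh r\dto\chi^2_m$.
\end{theo}
\proof Repeat the proof of Lemma~\ref{indep} with $s_t$ in place of $(\eta_t^+,\eta_t^-)$. On the side with three support points, Rolle's theorem shows that the coefficient of $1-x^2$ is zero. Two points on each side then give $c_2=c_3=0$, and $c_1=0$ as before. The degree of $P_2$ played no role in that proof. Thus, for any polynomial $P$, the relation $u'X_t+P(L)s_t=0$ forces $u=0$ and $P=0$.

In particular the components of $X_t$ are linearly independent, so Proposition~\ref{rate} and facts {\it i)}--{\it iii)} remain valid. Now redefine $\nu_t=(s_{t-1},\dots,s_{t-m})'$ and $\wh\nu_t=(\wh s_{t-1},\dots,\wh s_{t-m})'$, with $\wh s_t=0$ for $t\le0$. Applying $\cB_0(L)$ to a linear relation between $g_t$ and $\nu_t$ shows that the new matrix $EW_tW_t'$ is positive definite. Fact {\it ii)} holds for the new $\wh\nu_t$ by {\it i)}. Hence (\ref{score}) and (\ref{clt}) hold, with $S_n=\sqrt n\,\wh r$, $\wh\Omega=-\wh K_m$ and $M=(\kappa_4-1)I_m$. Since $\wh D\to(\kappa_4-1)\Sigma$ in probability, the result follows. \fin

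\section{Conclusion}\label{s5}

The null distributions of the LM and portmanteau statistics for the AS-Log-GARCH model follow from the linear recursion (\ref{key}). The only moments required are the fourth moment of $\eta_t$ and the second moments of $\log\eta_t^2$ and $\log\sigma_t^2$. The exponential function is linearized only along the fitted path, where its argument is bounded in probability, and this is why no uniform moment bound is needed. To have the nominal asymptotic level, the LM test should be computed with $\wh\Sigma$ rather than $\wh\cI$. We have not treated the reverse problem of FWZ16, in which the null is an EGARCH, since the fitted log-volatility then obeys a nonlinear recursion.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Billingsley, P. (1961) The Lindeberg-L\'evy theorem for martingales. {\it Proceedings of the American Mathematical Society} 12, 788--792.
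\item Francq, C., Wintenberger, O. and J.-M. Zako\"ian (2013) GARCH models without positivity constraints: Exponential or Log GARCH? {\it Journal of Econometrics} 177, 34--46. arXiv:1211.2060.
\item Francq, C., Wintenberger, O. and J.-M. Zako\"ian (2016) Goodness-of-fit tests for log and exponential GARCH models. arXiv:1601.05560.
\item Geweke, J. (1986) Modeling the persistence of conditional variances: a comment. {\it Econometric Reviews} 5, 57--61.
\item Halunga, A.G. and C.D. Orme (2009) First-order asymptotic theory for parametric misspecification tests of GARCH models. {\it Econometric Theory} 25, 364--410.
\item Li, W.K. and T.K. Mak (1994) On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. {\it Journal of Time Series Analysis} 15, 627--636.
\item Ljung, L. (1977) On positive real transfer functions and the convergence of some recursive schemes. {\it IEEE Transactions on Automatic Control} 22, 539--551.
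\item Lundbergh, S. and T. Ter\"asvirta (2002) Evaluating GARCH models. {\it Journal of Econometrics} 110, 417--435.
\item Milh{\o}j, A. (1987) A multiplicative parameterization of ARCH models. Working paper, University of Copenhagen.
\item Nelson, D.B. (1991) Conditional heteroskedasticity in asset returns: a new approach. {\it Econometrica} 59, 347--370.
\item Pantula, S.G. (1986) Modeling the persistence of conditional variances: a comment. {\it Econometric Reviews} 5, 71--74.
\item Sucarrat, G., Gr{\o}nneberg, S. and A. Escribano (2016) Estimation and inference in univariate and multivariate log-GARCH-X models when the conditional density is unknown. {\it Computational Statistics \& Data Analysis} 100, 582--594.
\item van der Vaart, A.W. (1998) {\it Asymptotic Statistics.} Cambridge University Press.
\item Wooldridge, J.M. (1990) A unified approach to robust, regression-based specification tests. {\it Econometric Theory} 6, 17--43.
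\end{list}

\end{document}
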